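\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}{Fact}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{frontmatter}

\title{On the validity of Asplund's theorem for cone convex and strongly cone paraconvex mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be an infinite-dimensional Banach space and $Y\neq\{0\}$ a Banach lattice. We prove that all continuous convex (equivalently, all strongly cone paraconvex) mappings from $X$ to $Y$ are generically Fr\'echet differentiable if and only if $X$ is Asplund, $Y$ has order continuous norm and every operator from $X$ to $Y$ is semicompact. The exceptional sets are then $\sigma$-porous. We use this to solve a problem of Rolewicz for all Banach lattices, and we also solve it for all cones in spaces not containing $\ell_1$. An example shows that the resulting criterion does not extend to arbitrary ordered Banach spaces.
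\end{abstract}

\end{frontmatter}

\section{Introduction}

Throughout, $\alpha$ denotes a nondecreasing self-map of $[0,\infty)$ with $\alpha(t)=o(t)$ as $t\to0^+$. The spaces $X$ and $Y$ are real Banach spaces, $\Omega\subset X$ is nonempty, open and convex, and $K\neq\{0\}$ is a closed convex pointed cone in $Y$. We write $y\le z$ for $z-y\in K$.

\begin{definition}[\citealp{Rol11}]
A continuous mapping $f:\Omega\to Y$ is \emph{strongly cone paraconvex} if, for some $\alpha$ and some $k\in K$,
\begin{equation}\label{para}
f(\lambda x+(1-\lambda)y)\le\lambda f(x)+(1-\lambda)f(y)+\min\{\lambda,1-\lambda\}\alpha(\|x-y\|)k
\end{equation}
whenever $x,y\in\Omega$ and $0\le\lambda\le1$. It is \emph{$K$-convex} if one can take $\alpha=0$.
\end{definition}

The theorems of Mazur and \citet{Asp} on generic differentiability of convex functions were carried over to real-valued strongly paraconvex functions by \citet{Rol05,Rol06}; see also \citet{Zaj}. For finite-dimensional ranges the following is known.

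\begin{theorem}[\citealp{Rol11}, Theorem 3.1]\label{th:rol}
Let $Y=\R^n$. Every strongly cone paraconvex mapping $f:\Omega\to Y$ is
\begin{itemize}
\item[(i)] Fr\'echet differentiable on a dense $G_\delta$ set, if $X$ is an Asplund space;
\item[(ii)] G\^ateaux differentiable on a dense $G_\delta$ set, if $X$ is separable.
\end{itemize}
\end{theorem}

Problem 4 of \citet{Rol11} asks whether this remains true for infinite-dimensional $Y$. For separable reflexive $Y$, \citet{BL18} obtained (ii) for normal cones and locally vector-bounded mappings, and (i) for separable $X$ and cones with a bounded base. Some restriction in (i) is needed, since the convex mapping $x\mapsto|x|$ of $\ell_2$ into itself is nowhere Fr\'echet differentiable. The question is therefore for which spaces (i) holds.

For convex mappings, three kinds of sufficient conditions are known. The first is that $K$ has a bounded base \citep{Bor82}. The second is that the space $L(X,Y)$ of bounded linear operators is small, in the sense that it is separable or consists of compact operators, together with a regularity assumption on $K$ \citep{Kir83,VZ}. The third is that the mapping is order bounded \citep{Kir85,Bor86}. For order bounded mappings into $\sigma$-complete lattices, \citet{Bor86} showed that order continuity of the norm is the exact condition. We know of no earlier characterization for general continuous convex mappings.

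Here we give necessary and sufficient conditions. Theorem \ref{th:pairs} determines all pairs consisting of an infinite-dimensional space $X$ and a Banach lattice $Y$ for which Asplund's theorem holds. For example, it holds for mappings from $\ell_2$ to $L_q[0,1]$ exactly when $q<2$; for $1<q<2$ none of the three conditions above is available. We then determine when Theorem \ref{th:rol} holds in full. If $Y$ is a Banach lattice, the exact condition is the positive Schur property. If $Y$ does not contain $\ell_1$, in particular if $Y$ is reflexive, and $K$ is arbitrary, the exact condition is that $K$ has a bounded base. In both cases the condition says that $K$ is normal and contains no normalized weakly null sequence. For general $Y$ and $K$ we prove that this is necessary but not sufficient.

Section \ref{sec:prel} collects the tools. Banach lattices are treated in Section \ref{sec:lattice} and general cones in Section \ref{sec:cones}. The counterexample is constructed in Section \ref{sec:example}, and the answer to Rolewicz's problem is stated in Section \ref{sec:concl}.

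\section{Preliminary facts}\label{sec:prel}

Operators are bounded and linear, $B_X$ is the closed unit ball, $B(x,r)$ is an open ball, and $K^*$ is the dual cone. The cone $K$ is \emph{normal} if there is $\gamma$ such that $a\le y\le b$ implies $\|y\|\le\gamma\max\{\|a\|,\|b\|\}$; it is enough to check this for $a=0$. For a normal cone we have $Y^*=K^*-K^*$ and, after enlarging $\gamma$ if necessary,
\begin{equation}\label{krein}
\|y\|\le\gamma\sup\{|y^*(y)|:y^*\in K^*\cap B_{Y^*}\}.
\end{equation}
The cone has a \emph{bounded base} if and only if some $y^*\in Y^*$ satisfies
\begin{equation}\label{base}
\|y\|\le y^*(y)\qquad(y\in K).
\end{equation}
For these facts see \citet{AT}. We call $K$ \emph{regular} if it is normal and every decreasing sequence with a lower bound converges. Cones satisfying \eqref{base} are regular, and so are the positive cones of Banach lattices with order continuous norm. We say that $K$ has the \emph{positive Schur property} if every weakly null sequence in $K$ is norm null.

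A Banach lattice $Y$ is always ordered by its positive cone. An operator $T:X\to Y$ is \emph{semicompact} if for every $\varepsilon>0$ there is $v\ge0$ such that
\[
\|(|Th|-v)^+\|\le\varepsilon\qquad(h\in B_X).
\]
We use the following results from \citet[Theorems 4.14, 4.18, 4.34, 4.60]{AB} and \citet[Section 2.4, Proposition 3.6.2]{MN}.

\begin{fact}\label{f:lattice}
Let $Y$ be a Banach lattice.
\begin{itemize}
\item[(i)] If the norm is not order continuous, there are $v\in Y$ and a disjoint sequence $0\le y_n\le v$ with $\|y_n\|\ge1$.
\item[(ii)] If the norm is order continuous, then $Y$ is Dedekind complete and its closed ideals are projection bands. Moreover, for $u\ge0$ and $\varepsilon>0$ there is $y^*\ge0$ such that $\|y\|\le y^*(y)+\varepsilon$ whenever $0\le y\le u$.
\item[(iii)] If the norm is order continuous, then $T:X\to Y$ is semicompact if and only if every disjoint sequence in the solid hull of $T(B_X)$ is norm null.
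\item[(iv)] Every disjoint sequence in the solid hull of a relatively weakly compact set is weakly null.
\item[(v)] If $Y$ contains no lattice copy of $c_0$, then it is weakly sequentially complete and its norm is order continuous.
\end{itemize}
\end{fact}

A set $A\subset X$ is \emph{porous at} $x\in A$ if $\limsup_{z\to x}\dist(z,A)/\|z-x\|>0$. It is \emph{porous} if it is porous at each of its points, and \emph{$\sigma$-porous} if it is a countable union of porous sets. Every $\sigma$-porous set is meagre.

\begin{theorem}[\citealp{CR}, Theorem 1.2]\label{th:CR}
Let $f:\Omega\to Y$ be any mapping. Every separable subspace of $X$ lies in a closed separable subspace $V$ such that $f$ is Fr\'echet differentiable outside a $\sigma$-porous subset of $X$ if and only if $f|_{\Omega\cap V}$ is Fr\'echet differentiable outside a $\sigma$-porous subset of $V$.
\end{theorem}

Put $\Delta_hf(x)=f(x+h)+f(x-h)-2f(x)$. Fr\'echet differentiability at $x$ implies
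\begin{equation}\label{second}
\sup_{h\in B_X}\|\Delta_{th}f(x)\|=o(t)\qquad(t\to0^+).
\end{equation}
To violate \eqref{second} we shall use the vector lattice identity
\begin{equation}\label{modulus}
|a+b|+|a-b|-2|a|=2(|b|-|a|)^+.
\end{equation}

The next lemma is a variant of results of \citet{BL17,BL18}. We need it without weak sequential completeness or vector-boundedness, so we give the proof.

\begin{lemma}\label{l:basic}
Let $f:\Omega\to Y$ be strongly cone paraconvex. If $K$ is normal, then $f$ is locally Lipschitz. If $K$ is regular, then the one-sided directional derivative $f'(x;h)$ exists for all $x\in\Omega$ and $h\in X$, it is sublinear and Lipschitz in $h$, and
\begin{equation}\label{dir}
f'(x;h)\le f(x+h)-f(x)+\alpha(\|h\|)k\qquad(x+h\in\Omega).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{para},
\begin{equation}\label{quot}
\frac{f(x+\lambda h)-f(x)}{\lambda}\le f(x+h)-f(x)+\alpha(\|h\|)k\qquad(0<\lambda\le1).
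\end{equation}
Let $f$ be bounded on $B(x_0,2r)\subset\Omega$. For distinct $x,y\in B(x_0,r/2)$ put $\lambda=\|y-x\|/r$ and $e=(y-x)/\lambda$. Applying \eqref{quot} to $(x,e)$ and to $(y,-e)$ gives
\[
f(y)-f(y-e)-\alpha(r)k\le\frac{f(y)-f(x)}{\lambda}\le f(x+e)-f(x)+\alpha(r)k.
\]
By normality, $f$ is Lipschitz on $B(x_0,r/2)$.

Now let $K$ be regular, fix $\tau>0$ with $x\pm\tau h\in\Omega$, and put $D(t)=(f(x+th)-f(x))/t$ and $\omega(t)=\alpha(t\|h\|)/t$. For $0<s<t\le\tau$,
\[
\frac{f(x)-f(x-\tau h)-\alpha(2\tau\|h\|)k}{\tau}\le D(s)\le D(t)+\omega(t)k.
\]
The first inequality follows from \eqref{para} on $[x-\tau h,x+sh]$, and the second from \eqref{quot}. If $D$ had no limit at $0^+$, there would be $t_n\downarrow0$ with $\sum\omega(t_n)<\infty$ and $(D(t_n))$ divergent. But $D(t_n)+\sum_{j\ge n}\omega(t_j)k$ is decreasing and has a lower bound, so it converges. Hence $f'(x;h)$ exists. It is Lipschitz in $h$ by the first part. Sublinearity follows from \eqref{para} for the midpoint of $x+2th_1$ and $x+2th_2$, and \eqref{dir} follows from \eqref{quot}.
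\end{proof}

We call an operator $T:X\to Y$ a \emph{subgradient} of $f$ at $x$ if
\begin{equation}\label{sub}
Th\le f(x+h)-f(x)+\alpha(\|h\|)k\qquad(x+h\in\Omega).
\end{equation}

\begin{fact}\label{f:sub}
If $Y$ is a Banach lattice with order continuous norm, then a strongly cone paraconvex mapping into $Y$ has a subgradient at every point.
\end{fact}

\begin{proof}
The Hahn--Banach--Kantorovich theorem gives a linear $T\le f'(x;\cdot)$. It is bounded because $-f'(x;-h)\le Th\le f'(x;h)$. Now use \eqref{dir}.
\end{proof}

\section{Fr\'echet differentiability in Banach lattices}\label{sec:lattice}

We adapt the porosity argument of \citet{PZ}, in which the subgradients are divided into countably many sets of small diameter. Such a division need not exist when $L(X,Y)$ is nonseparable. However, it is enough that the difference of two subgradients be small on those vectors where it is almost positive.

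\begin{proposition}\label{p:crit}
Let $K$ be normal, and let a strongly cone paraconvex mapping $f:\Omega\to Y$ have a subgradient $T_x$ at every $x\in\Omega$. Suppose that, for each $\varepsilon>0$, $\Omega$ is a countable union of sets $A$ admitting a constant $c=c(A)$ such that
\begin{equation}\label{small}
\|(T_y-T_x)h\|\le\varepsilon\|h\|+c\dist\big((T_y-T_x)h,K\big)
\end{equation}
for all $x,y\in A$ and $h\in X$. Then $f$ is Fr\'echet differentiable outside a $\sigma$-porous set.
\end{proposition}

\begin{proof}
Take such a cover $(A_{n,j})_j$ for each $\varepsilon=1/n$. The set $P_{n,j}$ of points of $A_{n,j}$ at which $A_{n,j}$ is porous is itself porous. Let $x\in\Omega$ lie in no $P_{n,j}$, and put $r(y)=f(y)-f(x)-T_x(y-x)$.

Fix $n$ and choose $A=A_{n,j}$ containing $x$. For $y\in A$ and $h=y-x$, inequality \eqref{sub} at $x$ and at $y$ gives
\[
-\alpha(\|h\|)k\le r(y)\le(T_y-T_x)h+\alpha(\|h\|)k.
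\]
In particular, $\dist((T_y-T_x)h,K)\le2\alpha(\|h\|)\|k\|$. By \eqref{small} and normality,
\[
\|r(y)\|\le\frac{\gamma}{n}\|h\|+\gamma(2c+1)\|k\|\alpha(\|h\|).
\]
The mapping $r$ is Lipschitz near $x$, and $\dist(z,A)=o(\|z-x\|)$ as $z\to x$. Therefore $\limsup_{z\to x}\|r(z)\|/\|z-x\|\le\gamma/n$. Since $n$ is arbitrary, $T_x$ is the Fr\'echet derivative of $f$ at $x$.
\end{proof}

\begin{theorem}\label{th:single}
Let $X$ be an Asplund space and $Y$ a Banach lattice with order continuous norm. If a strongly cone paraconvex mapping $f:\Omega\to Y$ has a semicompact subgradient $T_x$ at every point $x$, then $f$ is Fr\'echet differentiable outside a $\sigma$-porous set.
\end{theorem}

\begin{proof}
The assumptions pass to restrictions to closed subspaces. By Theorem \ref{th:CR} we may thus assume that $X$, and hence $X^*$, is separable.

Let $(z_n)$ be dense in $f(\Omega)\cup\{k\}$ and put $u=\sum2^{-n}|z_n|/(1+\|z_n\|)$. The closed ideal $I$ generated by $u$ contains $f(\Omega)$ and $k$. For small $h$, inequality \eqref{sub} applied to $\pm h$ places $T_xh$ between two elements of $I$. So every $T_x$ maps into $I$. Let $P$ be the band projection onto $I$.

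Fix $\varepsilon>0$. Given $x$, choose $v\ge0$ with $\|(|T_xh|-v)^+\|\le\varepsilon$ on $B_X$. Applying $P$, we may assume that $v\in I$, and then $\|(v-mu)^+\|\to0$ as $m\to\infty$. Hence there is an integer $m=m(x)$ with
\[
\|(|T_xh|-mu)^+\|\le2\varepsilon\qquad(h\in B_X).
\]
By Fact \ref{f:lattice}(ii), there are $y_m^*\ge0$ such that $\|z\|\le y_m^*(z)+\varepsilon$ for $0\le z\le2mu$. Since $X^*$ is separable, each set $\{x:m(x)=m\}$ is a countable union of sets $A$ such that
\[
\|y_m^*\circ T_y-y_m^*\circ T_x\|\le\varepsilon\qquad(x,y\in A).
\]
Let $x,y\in A$, $\|h\|=1$ and $w=(T_y-T_x)h$. Then $\|(|w|-2mu)^+\|\le4\varepsilon$, so
\begin{align*}
\|w\|&\le\big\||w|\wedge2mu\big\|+4\varepsilon\le y_m^*(|w|)+5\varepsilon\\
&=y_m^*(w)+2y_m^*(w^-)+5\varepsilon\le6\varepsilon+2\|y_m^*\|\,\|w^-\|.
\end{align*}
As $\|w^-\|=\dist(w,K)$, this is \eqref{small} with $6\varepsilon$ in place of $\varepsilon$. Proposition \ref{p:crit} completes the proof.
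\end{proof}

If $f$ is locally vector-bounded, that is, order bounded near each point, then by \eqref{sub} every subgradient maps $B_X$ into an order interval and is semicompact. Thus Theorem \ref{th:single} extends the Fr\'echet differentiability theorem of \citet{Bor86} for lattice-valued order bounded convex mappings. We now prove the main result.

\begin{theorem}\label{th:pairs}
Let $X$ be an infinite-dimensional Banach space and $Y\neq\{0\}$ a Banach lattice. The following are equivalent.
\begin{itemize}
\item[(a)] Every strongly cone paraconvex mapping from an open convex subset of $X$ to $Y$ is Fr\'echet differentiable outside a $\sigma$-porous set.
\item[(b)] Every continuous sublinear mapping from $X$ to $Y$ is Fr\'echet differentiable at some point.
\item[(c)] The space $X$ is Asplund, the norm of $Y$ is order continuous, and every operator from $X$ to $Y$ is semicompact.
\end{itemize}
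\end{theorem}

\begin{proof}
The implication (c)$\Rightarrow$(a) follows from Fact \ref{f:sub} and Theorem \ref{th:single}, and (a)$\Rightarrow$(b) from Baire's theorem. We show that (b) fails if any part of (c) does.

If $X$ is not Asplund, it has an equivalent norm $p$ which is nowhere Fr\'echet differentiable \citep[Section I.5]{DGZ}. Take $f(x)=p(x)y_0$ with $0\neq y_0\ge0$.

If the norm of $Y$ is not order continuous, take $y_n$ and $v$ from Fact \ref{f:lattice}(i). For finitely supported $(a_n)$ we have $\max|a_n|\le\|\sum a_ny_n\|\le\|v\|\max|a_n|$. The Josefson--Nissenzweig theorem \citep[Chapter XII]{Die} gives a normalized weak$^*$ null sequence $(x_n^*)$ in $X^*$. Then $f(x)=\sum|x_n^*(x)|y_n$ is continuous and sublinear. Choose $h_n\in B_X$ with $x_n^*(h_n)\ge1/2$. By \eqref{modulus},
\[
\|\Delta_{th_n}f(x)\|\ge(t-2|x_n^*(x)|)^+\longrightarrow t\qquad(n\to\infty),
\]
so \eqref{second} fails at every $x$.

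Finally, suppose that $T:X\to Y$ is not semicompact. There is $\varepsilon>0$ such that $\sup_{h\in B_X}\|(|Th|-v)^+\|>\varepsilon$ for all $v\ge0$. For $f(x)=|Tx|$, identity \eqref{modulus} gives
\[
\sup_{h\in B_X}\|\Delta_{th}f(x)\|=2t\sup_{h\in B_X}\big\|(|Th|-t^{-1}|Tx|)^+\big\|>2\varepsilon t
\]
for all $x$ and $t>0$. Again \eqref{second} fails everywhere.
\end{proof}

\begin{corollary}\label{c:Lq}
Let $X$ and $Y=L_q(\mu)$ be infinite-dimensional, $1\le q<\infty$. The conditions of Theorem \ref{th:pairs} hold if and only if $X$ is Asplund and every operator from $X$ to $\ell_q$ is compact.
\end{corollary}

\begin{proof}
Identify $\ell_q$ with the closed span of a normalized disjoint sequence in $Y$. For each $v\in Y$, the restriction of $v$ to the union of the supports of the terms after the $n$-th tends to $0$ in norm. So an operator into $\ell_q$ which is semicompact as an operator into $Y$ has uniformly small tails on $B_X$, and is compact.

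Conversely, suppose that $T:X\to Y$ is not semicompact. By Fact \ref{f:lattice}(iii) there are $\varepsilon>0$, $h_n\in B_X$ and disjoint measurable sets $E_n$ with $\|1_{E_n}Th_n\|\ge\varepsilon$. Choose norm one functionals $\varphi_n$ supported on $E_n$ with $\varphi_n(Th_n)\ge\varepsilon$. Then $x\mapsto(\varphi_n(Tx))_n$ is a noncompact operator from $X$ to $\ell_q$.
\end{proof}

\begin{example}
Let $1<p<\infty$. By Pitt's theorem, Asplund's theorem holds for mappings from $\ell_p$ to $L_q[0,1]$ if and only if $q<p$. For $p=2$ and $1<q<2$, the positive cone has no bounded base. Moreover, the Rademacher functions give an isomorphic embedding $T:\ell_2\to L_q$. Hence $L(\ell_2,L_q)$ is nonseparable and contains noncompact operators, and the convex mapping $x\mapsto|Tx|$ is not order bounded on any ball.
\end{example}

\section{Fr\'echet differentiability for general cones}\label{sec:cones}

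We begin with two necessary conditions, valid in every Banach space $Y$.

\begin{proposition}\label{p:nec}
If $K$ is not normal, or does not have the positive Schur property, then there are a separable reflexive space $X$ and a continuous $K$-convex mapping $f:X\to Y$ which is nowhere Fr\'echet differentiable.
\end{proposition}

\begin{proof}
Suppose that $K$ is not normal. Choose $0\le a_n\le b_n$ with $\|a_n\|=1$ and $\|b_n\|\le10^{-6n}$. On $X=\R$ put
\[
f(t)=W(t)+\frac{t^2}{2}\sum_{n\ge1}10^{5n}b_n,\qquad W(t)=\sum_{n\ge1}10^{-n}\cos(10^{3n}t)a_n.
\]
The $n$-th terms together have second derivative $10^{5n}(b_n-\cos(10^{3n}t)a_n)\in K$, so $f$ is continuous and $K$-convex. We argue as for the Weierstrass function. Given $t$ and $n$, choose $|h|\le\pi10^{-3n}$ so that the $n$-th cosine changes by at least $1$ between $t$ and $t+h$. Then
\[
\|W(t+h)-W(t)\|\ge10^{-n}\Big(1-\frac{\pi}{99}-\frac29\Big)\ge\frac{10^{2n}}{2\pi}|h|.
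\]
Thus $f$ is nowhere differentiable.

Now let $K$ be normal and let $(k_n)\subset K$ be normalized and weakly null. Let $E$ be the completion of the finitely supported sequences in the norm
\[
\|a\|_E=\sup\Big\{\sum|a_n|y^*(k_n):y^*\in K^*\cap B_{Y^*}\Big\}.
\]
The unit vectors $e_n$ form a $1$-unconditional basis of $E$, and $\|e_n\|_E\ge1/\gamma$ by \eqref{krein}. So $E$ is a Banach lattice contained in $c_0$. By \eqref{krein} again, $Ja=\sum a_nk_n$ defines an operator $J:E\to Y$, and $J$ maps positive elements into $K$.

We have $\|a\|_E\le\|Ja\|$ for $a\ge0$. By Mazur's lemma, every subsequence of $(k_n)$ has convex combinations of arbitrarily small norm, so the same is true of $(e_n)$. Hence $(e_n)$ is weakly null. By \citet{DFJP}, a relatively weakly compact set lies in the image of the unit ball of a reflexive space under an operator. So there are a reflexive $X$, an operator $T:X\to E$ and $h_n\in B_X$ with $Th_n=e_n$. We may replace $X$ by the closed span of $(h_n)$. The mapping $f(x)=J|Tx|$ is continuous and $K$-convex. By \eqref{modulus},
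\[
\|\Delta_{th_n}f(x)\|=2(t-|(Tx)_n|)^+\longrightarrow2t\qquad(n\to\infty),
\]
so \eqref{second} fails at every $x$.
\end{proof}

\begin{theorem}\label{th:cones}
Let $K$ be the positive cone of a Banach lattice $Y$, or any closed convex pointed cone in a Banach space $Y$ containing no isomorphic copy of $\ell_1$. The following are equivalent.
\begin{itemize}
\item[(a)] Every strongly cone paraconvex mapping from an open convex subset of an Asplund space to $Y$ is Fr\'echet differentiable outside a $\sigma$-porous set.
\item[(b)] Every continuous $K$-convex mapping from a separable reflexive space to $Y$ is Fr\'echet differentiable at some point.
\item[(c)] The cone $K$ is normal and has the positive Schur property.
\end{itemize}
If $Y$ does not contain $\ell_1$, they are also equivalent to
\begin{itemize}
\item[(d)] The cone $K$ has a bounded base.
\end{itemize}
\end{theorem}

\begin{proof}
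Clearly (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is Proposition \ref{p:nec}.

Let $Y$ be a lattice satisfying (c). It contains no lattice copy of $c_0$, so Fact \ref{f:lattice}(v) applies. An Asplund space $X$ does not contain $\ell_1$, so every bounded sequence in $X$ has a weakly Cauchy subsequence by Rosenthal's theorem \citep[Chapter XI]{Die}. Hence every operator $T:X\to Y$ is weakly compact. If $(y_n)$ is a disjoint sequence in the solid hull of $T(B_X)$, then $(|y_n|)$ is weakly null by Fact \ref{f:lattice}(iv), and therefore norm null. By Fact \ref{f:lattice}(iii), $T$ is semicompact. Now Fact \ref{f:sub} and Theorem \ref{th:single} give (a).

Next, let $Y$ contain no copy of $\ell_1$ and assume (c). Put $S=\{y\in K:\|y\|=1\}$. If $0$ were in the weak closure of $S$, it would be in the weak closure of a countable subset of $S$, by Kaplansky's theorem. In a separable space not containing $\ell_1$, every point in the weak closure of a bounded set is the weak limit of a sequence from that set \citep{BFT}. This contradicts (c). So there are $y_1^*,\dots,y_m^*$ with $\max_i|y_i^*(y)|\ge1$ on $S$. Write $y_i^*=u_i^*-v_i^*$ with $u_i^*,v_i^*\in K^*$. Then $y^*=\sum(u_i^*+v_i^*)$ satisfies \eqref{base}, which proves (d).

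The implication (d)$\Rightarrow$(a) holds for every $Y$, by the scalarization used in \citet{Bor82} and \citet{BL18}. Take $y^*$ as in \eqref{base}. By Fact \ref{f:sub} and Theorem \ref{th:single} for the lattice $\R$, the function $y^*\circ f$ is Fr\'echet differentiable outside a $\sigma$-porous set. Let $x$ be a point of differentiability. The vector $f'(x;h)+f'(x;-h)\in K$ is annihilated by $y^*$, so it is zero. Being odd and sublinear, $f'(x;\cdot)$ is linear, and it is continuous by Lemma \ref{l:basic}. By \eqref{dir},
\[
r(h)=f(x+h)-f(x)-f'(x;h)+\alpha(\|h\|)k\in K.
\]
Hence $\|r(h)\|\le y^*(r(h))=o(\|h\|)$, and $f$ is Fr\'echet differentiable at $x$.
\end{proof}

\section{Cones in spaces containing $\ell_1$}\label{sec:example}

Condition (c) of Theorem \ref{th:cones} is necessary for every cone. We show that it is not always sufficient.

\begin{theorem}\label{th:example}
There are a separable Banach space $Y$, a normal cone $K\subset Y$ with the positive Schur property, and a Lipschitz $K$-convex mapping from the open unit ball of $\ell_2$ to $Y$ which is nowhere Fr\'echet differentiable.
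\end{theorem}

The coordinates of the mapping will be convex functions. One family of coordinates destroys differentiability. Further families are then added until no normalized sequence in $K$ is weakly null.

In this section $H=\ell_2$, with unit vectors $e_n$, and $\Omega=B(0,1)$, $U=B(0,2)$. We put $q_a(x)=\|x-a\|^2$ and $q=q_0$. We write $g\preceq G$ on an open set if $G-g$ is locally convex there. We use the smoothed maximum
\[
M(s,t,\delta)=\max_{0\le\lambda\le1}\big(\lambda s+(1-\lambda)t+\lambda(1-\lambda)\delta\big)\qquad(\delta>0).
\]
It is convex, and nondecreasing in each variable. It lies between $\max\{s,t\}$ and $\max\{s,t\}+\delta/4$, and equals $\max\{s,t\}$ when $|s-t|\ge\delta$. Its partial derivatives lie in $[0,1]$ and are Lipschitz on each set $\{\delta\ge\delta_0\}$, $\delta_0>0$.

Suppose that $u$ is convex on a ball, that $u$, $b_i$ and $\nabla b_i$ ($i=1,2,3$) are $L$-Lipschitz there, and that $b_3\ge\delta_0$. Then on this ball
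\begin{equation}\label{dom}
M(u+b_1,b_2,b_3)\preceq u+Cq,\qquad C=C(L,\delta_0).
\end{equation}
Indeed, with $\Phi=(u+b_1,b_2,b_3)$, Taylor's formula for $M$ gives
\begin{align*}
\Delta_h(M\circ\Phi)(x)&\le\nabla M(\Phi(x))\cdot\Delta_h\Phi(x)+C'\|h\|^2\\
&\le\Delta_hu(x)+2C\|h\|^2.
\end{align*}

\begin{definition}
A nonempty family $\G$ of convex functions on $U$ is \emph{tame} if the following hold.
\begin{itemize}
\item[(T1)] It is uniformly bounded and uniformly Lipschitz.
\item[(T2)] For all $x\in U$ and $v\in H$, $\sup_{g\in\G}\Delta_{tv}g(x)=o(t)$ as $t\to0^+$.
\item[(T3)] Every sequence in $\G$ has a subsequence $(g_i)$ with the following property. For all but countably many $x\in U$ there are a ball $V\ni x$ and $C>0$ such that $g_i\preceq Cq$ on $V$ for all large $i$.
\end{itemize}
\end{definition}

By (T2), each $g\in\G$ is G\^ateaux differentiable. We put
\[
g^a(x)=g(x)-g(a)-\langle\nabla g(a),x-a\rangle\ge0.
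\]
Recall that $\Delta_{tv}g(x)/t$ is nondecreasing in $t>0$ for convex $g$.

\begin{lemma}\label{l:start}
There is a tame family $\G_0=\{g_n:n\ge1\}$ such that
\[
\sup_n\Delta_{te_n}g_n(x)\ge t\qquad(x\in\Omega,\ 0<t<1).
\]
\end{lemma}

\begin{proof}
Take a dense sequence $(x_n)$ in $\Omega$ with $\langle x_n,e_n\rangle=0$, and put
\[
g_n(x)=M\big(\langle x,e_n\rangle,\|x-x_n\|^2,1/n\big).
\]
These functions are nonnegative and convex, each has a Lipschitz gradient on $U$, and (T1) holds. Since $g_n(x_n)=1/(4n)$ and $g_n(x_n+te_n)\ge t$, we have $\Delta_{te_n}g_n(x_n)\ge t-1/(2n)$. Letting $x_n\to x$ along a subsequence gives the asserted inequality.

Fix $x\in U$ and a small $\tau>0$. Since $\langle x,e_n\rangle\to0$, for all large $n$ with $\|x-x_n\|\ge\tau$ we have $g_n=q_{x_n}$ on $B(x,\tau^2/8)$. Any sequence of indices has a constant subsequence, or a subsequence tending to infinity along which $(x_n)$ has at most one cluster point. This gives (T3).

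For (T2), let $\|v\|\le1$. If $n$ is large and $\|x-x_n\|<\tau$, then $g_n(x\pm\tau v)\le5\tau^2$, so $\Delta_{tv}g_n(x)\le10\tau t$ for $t\le\tau$. For all other $n$ we have $\Delta_{tv}g_n(x)=O(t^2)$ uniformly. As $\tau$ is arbitrarily small, (T2) follows.
\end{proof}

Let $\G$ be tame, and let $L\ge1$ bound the absolute values and the Lipschitz constants of its members. We derive two kinds of families from $\G$.

For $\delta>0$, let $\G^\delta$ consist of all functions
\begin{equation}\label{far}
G(x)=\sum_{n\ge1}M\Big(\frac{\delta}{L}g_n(x)+\|P_nx\|^2-3\delta,\,0,\,\delta\Big),
\end{equation}
where $g_n\in\G$ and the $P_n$ are the coordinate projections onto successive nonempty finite sets of indices.

Given positive constants $C_*$ and $C_\rho$ ($\rho>0$), let $\G^*$ consist of all convex $C_*$-Lipschitz functions $G$ on $U$ which have a \emph{centre} $a\in B_H$ with the following two properties.
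\begin{itemize}
\item[(G1)] $0\le G\le\sup_{g\in\G}g^a+C_*q_a$ on $U$.
\item[(G2)] For every ball $V\subset U$ of radius $\rho$ with $\dist(a,V)\ge2\rho$, there is $g\in\G$ such that $G\preceq g+C_\rho q$ on $V$.
\end{itemize}

\begin{lemma}\label{l:tame}
The families $\G^\delta$ and $\G^*$ are tame.
\end{lemma}

\begin{proof}
The $n$-th term of \eqref{far} is convex and vanishes where $\|P_nx\|^2\le\delta$. So at most $4/\delta$ terms are nonzero at any point of $U$, which gives (T1). The projection $P_n$ involves only coordinates with index at least $n$. Hence each $x\in U$ has a ball $V\ni x$ and an integer $N$, both independent of $G$, such that the terms with $n>N$ vanish on $V$. By \eqref{dom},
\[
G\preceq\frac{\delta}{L}(g_1+\dots+g_N)+Cq\quad\text{on }V,
\]
with $C$ independent of $G$. This gives (T2). It also gives (T3), once a diagonal argument has been used to apply (T3) for $\G$ at every position $n$.

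For $\G^*$, condition (T1) is clear. To prove (T2), fix $x\in U$, $\|v\|\le1$ and $0<\varepsilon<1$. Choose $0<\tau<\varepsilon$ with $B(x,3\tau)\subset U$ and $\sup_{g\in\G}\Delta_{\tau v}g(x)\le\varepsilon\tau$. Let $G\in\G^*$ have centre $a$. If $\|x-a\|<\varepsilon\tau$, then
\[
g^a(a\pm\tau v)\le\Delta_{\tau v}g(a)\le(1+4L)\varepsilon\tau\qquad(g\in\G).
\]
By (G1) and the Lipschitz bound, $G(x\pm\tau v)\le C\varepsilon\tau$ with $C=1+4L+2C_*$. Hence $\Delta_{tv}G(x)\le2C\varepsilon t$ for $t\le\tau$. If $\|x-a\|\ge\varepsilon\tau$, then (G2) for $B(x,\varepsilon\tau/3)$ gives $\Delta_{tv}G(x)=o(t)$, uniformly over such $G$. This proves (T2).

To prove (T3), pass to a subsequence $(G_i)$ whose centres $a_i$ have at most one cluster point. The other points of $U$ are covered by countably many balls $V$, each of which satisfies the distance condition in (G2) for all large $i$. For each such $V$, (G2) supplies a sequence $(g_{V,i})_i$ in $\G$. Apply (T3) to all these sequences by a diagonal argument.
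\end{proof}

Let $\mathcal D$ be the set of finite nonnegative combinations of the functionals
\[
g\mapsto\lambda g(x)+(1-\lambda)g(y)-g(\lambda x+(1-\lambda)y)\qquad(x,y\in\Omega,\ 0\le\lambda\le1).
\]
For convex $g$, such a functional is the integral of a nonnegative tent function against the second distributional derivative of $g$ along $[x,y]$. Fix a representation of each $\mu\in\mathcal D$. We then obtain a positive measure $\mu^g$ of total mass $\mu(g)$, carried by finitely many segments in $\Omega$. It has no atoms if $g$ is G\^ateaux differentiable. Moreover, $\mu^g\le\mu^G$ on every open set on which $g\preceq G$.

\begin{lemma}\label{l:glue}
The constants $C_*$ and $C_\rho$ can be chosen, depending only on $L$ and $\rho$, so that the following holds. If $\mu_n\in\mathcal D$ and $g_n\in\G$ satisfy $\inf_n\mu_n(g_n)>0$, then $\limsup_n\mu_n(G)>0$ for some
\[
G\in\{q\}\cup\G^*\cup\bigcup_{j\ge1}\G^{1/j}.
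\]
\end{lemma}

\begin{proof}
We may assume that $\mu_n(g_n)=1$. Then $\nu_n=\mu_n^{g_n}$ are compactly supported probability measures without atoms. Let $Q_m$ be the projection onto the coordinates with index greater than $m$.

\emph{Case 1: for some $\delta=1/j$ and every $m$,}
\[
\limsup_n\nu_n\{x:\|Q_mx\|^2>6\delta\}>\delta.
\]
Since the supports are compact, we can pass to a subsequence and choose successive projections $P_n$ such that $\nu_n\{x:\|P_nx\|^2>5\delta\}>\delta$. Define $G$ by \eqref{far}. Where $\|P_nx\|^2>5\delta$, the $n$-th term equals its first argument, so $(\delta/L)g_n\preceq G$ there. Hence $\mu_n(G)\ge\delta^2/L$.

Suppose that Case 1 does not occur. Then for every $\delta=1/j$ there is $m$ such that $\nu_n\{x:\|Q_mx\|^2>6\delta\}\le2\delta$ for all $n$. Using a summable sequence of such $\delta$, we see that $(\nu_n)$ is uniformly tight. By Prokhorov's theorem we may assume that $\nu_n$ converges weakly to a probability measure $\nu$ on $B_H$. We may also assume that $(g_n)$ has the property in (T3).

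\emph{Case 2: $\nu$ has no atoms.} Its support is then uncountable. So there are a ball $V$ with $\nu(V)>0$ and $C>0$ such that $g_n\preceq Cq$ on $V$ for large $n$. Thus $\liminf C\mu_n(q)\ge\liminf\nu_n(V)\ge\nu(V)>0$.

\emph{Case 3: $\nu(\{a\})=2\eta>0$ for some $a$.} We construct $G\in\G^*$ with centre $a$ in three steps.

\emph{Step 1: localization.} For $0<r<1/4$, let $R_{n,r}$ be the supremum of the affine functions tangent to $g_n^a$ at points of $B(a,2r)$. It is nonnegative, convex and $2L$-Lipschitz on $H$, and nondecreasing in $r$. Also $R_{n,r}\le g_n^a$ on $U$, with equality on $B(a,2r)$. For $y\in B(a,2r)$, $v\in H$ and $t>0$ with $t\|v\|\le1/2$,
\[
\langle\nabla g_n^a(y),v\rangle\le\frac{g_n^a(y+tv)}{t}\le\frac{\Delta_{tv}g_n(a)+4Lr}{t}.
\]
The tangent functions are nonpositive at $a$, so the right-hand side also bounds $R_{n,r}(a+v)$. By (T2), $\sup_nR_{n,r}\to0$ pointwise as $r\to0$. By the Lipschitz bound, the convergence is uniform on compact sets.

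We choose $r_1>s_1>r_2>s_2>\dots>0$ and $n_1<n_2<\dots$ inductively, starting with $r_1=1/8$. Given $r_m$, take $n_m$ with $\nu_{n_m}(B(a,r_m))>\eta$. Since $\nu_{n_m}(\{a\})=0$, there is $s_m$ such that the compact set
\[
S_m=\{x\in\supp\nu_{n_m}:s_m\le\|x-a\|\le r_m\}
\]
satisfies $\nu_{n_m}(S_m)>\eta$. Put $\delta_m=s_m^2/4$ and choose $r_{m+1}$ so that
\[
r_{m+1}<s_m/8,\qquad2Lr_{m+1}\le\delta_m,\qquad\sup_nR_{n,r_{m+1}}\le\delta_m\ \text{ on }S_m.
\]
Put $u_m=g_{n_m}^a-\delta_m$, $A_m=\{x:s_m/2<\|x-a\|<2r_m\}$ and
\[
R=\max\Big\{0,\ \sup_j(R_{n_j,r_j}-\delta_j)\Big\}.
\]
The annuli $A_m$ are disjoint. The function $R$ is convex and $2L$-Lipschitz, and $0\le R\le\sup_{g\in\G}g^a$ on $U$. On $S_m$, the terms with $j<m$ are nonpositive and those with $j>m$ are at most $\delta_m$. Therefore
\begin{equation}\label{R}
u_m\le R\ \text{ on }A_m,\qquad R\le u_m+2\delta_m<u_m+q_a\ \text{ on }S_m.
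\end{equation}

\emph{Step 2: smoothing.} We use a Moreau envelope with a variable parameter. Put $W(x,0)=R(x)$ and
\[
W(x,\sigma)=\inf_{y\in H}\Big(R(y)+\frac{L^2\|x-y\|^2}{\sigma}\Big)+\sigma\qquad(\sigma>0).
\]
Since $R$ is $2L$-Lipschitz, $R(x)\le W(x,\sigma)\le R(x)+\sigma$. The function $W$ is jointly convex. It is nondecreasing in $\sigma$, because it is convex in $\sigma$ and minimal at $\sigma=0$. Thus $w(x)=W(x,q_a(x))$ is convex, and
\begin{equation}\label{w}
R\le w\le R+q_a.
\end{equation}
In the infimum only points $y$ with $\|x-y\|\le2\sigma/L$ matter. So on $\{x\in U:\|x-a\|>\rho\}$ the function $w$ is an infimum of functions whose second derivatives are bounded in terms of $L$ and $\rho$. A function on a Hilbert space which is both convex and semiconcave has a Lipschitz gradient \citep{LL}. Hence $w$ and $\nabla w$ are locally Lipschitz on this set, with constants depending only on $L$ and $\rho$.

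\emph{Step 3: gluing.} Fix a smooth nonincreasing function $\beta$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Put
\[
b_m=4q_a\big(\beta(q_a/r_m^2)-\beta(4q_a/s_m^2)\big).
\]
Then $0\le b_m\le4q_a$, the closed support of $b_m$ lies in $A_m$, and $b_m=4q_a$ near $S_m$. By scaling, $\|D^2b_m\|\le C_0$ for an absolute constant $C_0$. Define $G$ on $H$ by
\[
G=\begin{cases}
M(u_m+b_m,\,w+q_a,\,q_a)+C_0q_a&\text{on }A_m,\ m\ge1,\\
w+q_a+C_0q_a&\text{elsewhere.}
\end{cases}
\]
By \eqref{R} and \eqref{w}, the two formulas agree at points of $A_m$ where $b_m=0$. The first formula can be written as $M(u_m+b_m+C_0q_a,\,w+q_a+C_0q_a,\,q_a)$, in which all three arguments are convex. Hence $G$ is locally convex on $H\setminus\{a\}$. Moreover,
\[
0\le G\le R+(5+C_0)q_a.
\]
So $G$ is continuous at $a$, and therefore convex on $H$. The same bound gives (G1) and a Lipschitz constant on $U$ depending only on $L$.

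On a ball $V$ as in (G2), $\|x-a\|$ varies by a factor of at most $2$. So $V$ meets at most one annulus $A_m$. Near points of $A_m$ we apply \eqref{dom} with $u=g_{n_m}$, and near the other points we use the second formula for $G$. By Step 2, this gives (G2) with $g=g_{n_m}$ and with $C_\rho$ depending only on $L$ and $\rho$. If $V$ meets no annulus, any $g\in\G$ will do. Thus $G\in\G^*$.

Finally, on $S_m$ inequalities \eqref{R} and \eqref{w} give
\[
(u_m+b_m)-(w+q_a)\ge u_m-R+2q_a>q_a.
\]
Hence $G=u_m+(4+C_0)q_a$ on a neighbourhood of $S_m$, and $g_{n_m}\preceq G$ there. Consequently $\mu_{n_m}(G)\ge\nu_{n_m}(S_m)>\eta$ for every $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:example}]
Start with $\G_0$ and the tame family $\{q\}$. Repeatedly add the families $\G^*$ and $\G^{1/j}$, $j\ge1$, derived from those already present. By Lemmas \ref{l:tame} and \ref{l:glue}, we obtain countably many tame families $\G_0,\G_1,\dots$ such that, for each of them, Lemma \ref{l:glue} holds with $G\in\bigcup_i\G_i$. Let $L_i$ be the constant $L$ of $\G_i$. Put
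\[
Z=\Big(\bigoplus_{i\ge0}\ell_\infty(\G_i)\Big)_{\ell_1},\qquad
f(x)=\Big(\frac{1}{2^iL_i}\big(g(x)\big)_{g\in\G_i}\Big)_{i\ge0}\quad(x\in\Omega).
\]
The mapping $f$ is Lipschitz. By Lemma \ref{l:start} it violates \eqref{second} at every point. Let $Y$ be the closed span of $f(\Omega)$, which is separable, and let $K$ be the closure of the convex cone $\{\mu(f):\mu\in\mathcal D\}$. Then $f$ is $K$-convex. The cone $K$ lies in the positive cone of the Banach lattice $Z$, so it is pointed and normal.

Suppose that $K$ contains a weakly null sequence which is not norm null. By approximation we may take it of the form $(\mu_n(f))$. By the usual gliding hump argument, a weakly null sequence in an $\ell_1$-sum is norm null as soon as each of its components is. So, after passing to a subsequence, there are $i$ and $g_n\in\G_i$ with $\inf_n\mu_n(g_n)>0$. Lemma \ref{l:glue} gives $j$ and $G\in\G_j$ with $\limsup\mu_n(G)>0$. But $2^{-j}L_j^{-1}\mu_n(G)$ is a fixed coordinate of $\mu_n(f)$, and so tends to $0$. This contradiction proves the positive Schur property.
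\end{proof}

\section{Conclusions}\label{sec:concl}

We can now state the answer to Problem 4 of \citet{Rol11}.

\begin{theorem}
\begin{itemize}
\item[(i)] Theorem \ref{th:rol} holds for a Banach lattice $Y$ in place of $\R^n$ if and only if the positive cone of $Y$ has the positive Schur property.
\item[(ii)] Theorem \ref{th:rol} holds for a closed convex pointed cone $K$ in a Banach space $Y$ not containing $\ell_1$ if and only if $K$ has a bounded base.
\item[(iii)] For arbitrary $Y$ and $K$, normality together with the positive Schur property is necessary, but not sufficient.
\end{itemize}
\end{theorem}

\begin{proof}
In view of Proposition \ref{p:nec} and Theorems \ref{th:cones} and \ref{th:example}, it remains to check the G\^ateaux part of Theorem \ref{th:rol} under the conditions in (i) and (ii). In both cases $K$ is regular, and the scalarization of \citet{Bor82} applies.

Let $X$ be separable and let $Y_0$ be the closed span of $f(\Omega)$. Since $K^*$ separates points and $Y_0$ is separable, some sequence $(y_n^*)$ in $K^*\cap B_{Y^*}$ separates the points of $Y_0$. Then $y^*=\sum2^{-n}y_n^*$ is strictly positive on $(K\cap Y_0)\setminus\{0\}$. By the scalar case of Theorem \ref{th:rol}(ii) \citep{Rol06}, $y^*\circ f$ is G\^ateaux differentiable on a dense $G_\delta$ set. At a point $x$ of this set, $y^*$ annihilates $f'(x;h)+f'(x;-h)\in K\cap Y_0$, so this vector is zero. By Lemma \ref{l:basic}, $f'(x;\cdot)$ is then linear and continuous.
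\end{proof}

In particular, for reflexive $Y$ the bounded base assumption of \citet{BL18} cannot be weakened. We have not obtained a necessary and sufficient condition for general cones in spaces containing $\ell_1$.

\begin{thebibliography}{99}

\bibitem[Aliprantis and Burkinshaw(2006)]{AB}
Aliprantis, C.D., Burkinshaw, O., 2006. Positive Operators. Springer.

\bibitem[Aliprantis and Tourky(2007)]{AT}
Aliprantis, C.D., Tourky, R., 2007. Cones and Duality. American Mathematical Society.

\bibitem[Asplund(1968)]{Asp}
Asplund, E., 1968. Fr\'echet differentiability of convex functions. Acta Math. 121, 31--47.

\bibitem[Bednarczuk and Le\'sniewski(2017)]{BL17}
Bednarczuk, E.M., Le\'sniewski, K.W., 2017. On the existence of directional derivatives for strongly cone-paraconvex mappings. arXiv:1708.06654.

\bibitem[Bednarczuk and Le\'sniewski(2018)]{BL18}
Bednarczuk, E.M., Le\'sniewski, K.W., 2018. On G\^ateaux differentiability of strongly cone paraconvex vector-valued mappings. arXiv:1804.02708.

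\bibitem[Borwein(1982)]{Bor82}
Borwein, J.M., 1982. Continuity and differentiability properties of convex operators. Proc. London Math. Soc. (3) 44, 420--444.

\bibitem[Borwein(1986)]{Bor86}
Borwein, J.M., 1986. Generic differentiability of order-bounded convex operators. J. Austral. Math. Soc. Ser. B 28, 22--29.

\bibitem[Bourgain et~al.(1978)]{BFT}
Bourgain, J., Fremlin, D.H., Talagrand, M., 1978. Pointwise compact sets of Baire-measurable functions. Amer. J. Math. 100, 845--886.

\bibitem[C\'uth and Rmoutil(2013)]{CR}
C\'uth, M., Rmoutil, M., 2013. $\sigma$-porosity is separably determined. Czechoslovak Math. J. 63, 219--234. arXiv:1112.3813.

\bibitem[Davis et~al.(1974)]{DFJP}
Davis, W.J., Figiel, T., Johnson, W.B., Pe{\l}czy\'nski, A., 1974. Factoring weakly compact operators. J. Funct. Anal. 17, 311--327.

\bibitem[Deville et~al.(1993)]{DGZ}
Deville, R., Godefroy, G., Zizler, V., 1993. Smoothness and Renormings in Banach Spaces. Longman.

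\bibitem[Diestel(1984)]{Die}
Diestel, J., 1984. Sequences and Series in Banach Spaces. Springer.

\bibitem[Kirov(1983)]{Kir83}
Kirov, N.K., 1983. Generalized monotone mappings and differentiability of vector-valued convex mappings. Serdica 9, 263--274.

\bibitem[Kirov(1985)]{Kir85}
Kirov, N.K., 1985. Generic Fr\'echet differentiability of convex operators. Proc. Amer. Math. Soc. 94, 97--102.

\bibitem[Lasry and Lions(1986)]{LL}
Lasry, J.-M., Lions, P.-L., 1986. A remark on regularization in Hilbert spaces. Israel J. Math. 55, 257--266.

\bibitem[Meyer-Nieberg(1991)]{MN}
Meyer-Nieberg, P., 1991. Banach Lattices. Springer.

\bibitem[Preiss and Zaj\'{\i}\v{c}ek(1984)]{PZ}
Preiss, D., Zaj\'{\i}\v{c}ek, L., 1984. Fr\'echet differentiation of convex functions in a Banach space with a separable dual. Proc. Amer. Math. Soc. 91, 202--204.

\bibitem[Rolewicz(2005)]{Rol05}
Rolewicz, S., 2005. On differentiability of strongly $\alpha(\cdot)$-paraconvex functions in non-separable Asplund spaces. Studia Math. 167, 235--244.

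\bibitem[Rolewicz(2006)]{Rol06}
Rolewicz, S., 2006. An extension of Mazur's theorem on Gateaux differentiability to the class of strongly $\alpha(\cdot)$-paraconvex functions. Studia Math. 172, 243--248.

\bibitem[Rolewicz(2011)]{Rol11}
Rolewicz, S., 2011. Differentiability of strongly paraconvex vector-valued functions. Funct. Approx. Comment. Math. 44, 273--277.

\bibitem[Vesel\'y and Zaj\'{\i}\v{c}ek(2013)]{VZ}
Vesel\'y, L., Zaj\'{\i}\v{c}ek, L., 2013. On differentiability of convex operators. J. Math. Anal. Appl. 402, 12--22.

\bibitem[Zaj\'{\i}\v{c}ek(2008)]{Zaj}
Zaj\'{\i}\v{c}ek, L., 2008. Differentiability of approximately convex, semiconcave and strongly paraconvex functions. J. Convex Anal. 15, 1--15.

\end{thebibliography}

\end{document}
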